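# Efficiency of Tuning-free Least Squares in Convex Single Index Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* A single index model with an unknown convex link can be fitted by least squares with no tuning parameter. Existing efficiency theory for the index requires a user-chosen bound on the slope of the link, because the unrestricted fit has exploding slopes at the boundary. We analyze the unrestricted estimator for log-concave covariates and Lipschitz convex links. It always converges at rate $n^{-1/2}$ up to logarithms. If the two extreme observations are stable under small rotations of the index, it is $\sqrt n$-consistent. It is then efficient for every strictly convex link, and for Gaussian covariates it is efficient for every non-constant link in the class, including the ReLU. Efficiency does not hold in general, and we characterize its failure for uniform covariates on polytopes. On the $d$-dimensional cube, with a strictly convex link and Gaussian noise, least squares is efficient if and only if at least $\min(3,d)$ features are relevant.

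## 1 Introduction

Learning a single neuron with an unknown activation function is a basic problem in statistics and machine learning. Shape constraints are attractive here because they replace bandwidths and penalties by a qualitative assumption. Convexity covers the ReLU, softplus, absolute value and quadratic links.

Specifically, we observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, with $d\ge2$ fixed and
$$Y=m_0(\theta_0^TX)+\epsilon,\qquad |\theta_0|=1,\tag{1}$$
where $m_0$ is convex and unknown. For $B\in(0,\infty]$ and a unit vector $\theta$, let
$$Q_B(\theta)=\min\Big\{\sum_{i=1}^n\big(Y_i-m(\theta^TX_i)\big)^2:\ m:\mathbb R\to\mathbb R\text{ convex},\ |m'|\le B\Big\}.\tag{2}$$
A *least squares estimator* (LSE) is any measurable $\hat\theta$ with $Q_B(\hat\theta)\le\inf Q_B+1/n$. The choice $B=\infty$ needs no tuning. We ask whether this estimator is $\sqrt n$-consistent and efficient. The answer depends on the boundary of the covariate distribution.

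Section 2 defines efficiency and expresses the gradient of (2) through residual covariances. Section 3 states the main results, Section 4 applies them to feature selection, and Section 5 concludes. Proofs are in the appendices.

### 1.1 Related work

*Smoothing methods* estimate $\theta_0$ at rate $n^{-1/2}$ given a suitable bandwidth [10, 11]. *Monotone links* can be learned by the Isotron algorithm [12]. For such links, Balabdaoui, Durot and Jankowski [1] bound the error of the LSE by $n^{-1/3}$, and $\sqrt n$-consistent estimators are obtained by replacing the loss with a score equation [2, 3].

For *convex links*, Chen and Samworth [5] prove consistency of shape-constrained index estimators. The closest work is by Kuchibhotla, Patra and Sen [13], who prove efficiency for finite $B$ under smoothness and curvature conditions on $m_0$. They allow heavier-tailed noise than we do, and bounded designs that are not log-concave. Their argument relies on the slope bound. Without it, convex regression is inconsistent at the boundary and its derivative there is unbounded in probability [8]. To our knowledge, the rate and efficiency of the index estimator for $B=\infty$ have remained open.

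**Residual covariances and partial sums.** Lemma 1 below recasts the characterization of convex regression in [9]. The resulting score has the form of a weighted generalized covariance measure [15, 16]. Lemma 5 is a localized regression counterpart of the Marshall inequality for convex densities [7].

### 1.2 Our contributions

- We prove that the tuning-free LSE has error $n^{-1/2}$ up to logarithms for every log-concave design. A stability condition on the extreme observations removes the logarithms.
- Under that condition we prove efficiency without smoothness or strong convexity of the link. The same proof covers finite $B$, where no stability condition is needed.
- We show that the slope bound cannot always be dropped, and determine exactly when efficiency fails on polytopes.
- We derive a chi-squared limit for the leave-one-covariate-out loss difference.

## 2 Index estimation by least squares

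### 2.1 Asymptotic efficiency

Write $X=(T,V)$ in orthonormal coordinates with $T=\theta_0^TX$ and $V\in\mathbb R^{d-1}$. Since $Q_B(\theta)=Q_B(-\theta)$, we parametrize
$$\theta=\pm(1,\beta)/\sqrt{1+|\beta|^2},\qquad U=T+\beta^TV,$$
and write $Q_B(\beta)$ and $\hat\beta$. The true value is $\beta=0$. With $m_0'$ the right derivative, define
$$h(t)=E[V\mid T=t],\qquad W=V-h(T),$$
$$\Gamma=E[m_0'(T)^2WW^T],\qquad Z_n=\frac1{\sqrt n}\sum_i\epsilon_i\,m_0'(T_i)W_i .$$

**Definition 2.1 (Efficiency).** An estimator is *efficient* if
$$\sqrt n\,\hat\beta=\Gamma^{-1}Z_n+o_P(1).\tag{3}$$

For independent $N(0,\sigma^2)$ errors, (3) gives the limit $N(0,\sigma^2\Gamma^{-1})$. This is the usual semiparametric bound [13].

### 2.2 Least squares as a residual covariance equation

Fix $\beta$ such that the $U_i$ are distinct. Let $\hat m$ be the fit in (2), viewed as a function of $U$ and interpolated linearly, and let $r_i=Y_i-\hat m(U_i)$. The slopes of $\hat m$ are bounded by $B_\beta=B/\sqrt{1+|\beta|^2}$. Its maximal linear *pieces* are intervals $I_j=[\tau_{j-1},\tau_j]$ with slopes $b_1<b_2<\cdots$. The *knots* $\tau_j$ are data points.

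**Lemma 1.** *There are weights $w_{ij}\ge0$, with $\sum_jw_{ij}=1$ and $w_{ij}=0$ unless $U_i\in I_j$, such that $\langle y,z\rangle_j=\sum_iw_{ij}y_iz_i$ satisfies the following.*

1. *$\langle r,1\rangle_j=0$ and $b_j\langle r,U\rangle_j\ge0$ for every $j$.*
2. *If $|b_j|<B_\beta$, then $\langle r,\phi(U)\rangle_j\le0$ for every convex $\phi$, with equality for affine $\phi$.*
3. *Near $\beta$, $Q_B$ lies below a smooth function that touches it at $\beta$ and has gradient $-2S(\beta)$ there, where*
$$S(\beta)=\sum_jb_j\langle r,V'\rangle_j,\qquad V'=V-\frac{\beta U}{1+|\beta|^2}.\tag{4}$$

Thus, once each knot is shared between its two pieces, unrestricted convex regression is a separate linear regression on every piece. The score (4) adds the within-piece residual covariances of $Y$ and $V$, weighted by the slopes.

## 3 Main results: rate and efficiency

Let $\mathcal T$ be the interior of the support of $T$. We assume throughout:

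**(A1)** $X$ has a log-concave density.

**(A2)** $m_0$ is convex, $L$-Lipschitz and not constant on $\mathcal T$, and $L<B\le\infty$.

**(A3)** $E[\epsilon\mid X]=0$, and given $X$, $\epsilon$ is sub-Gaussian with a bounded parameter.

These conditions make $\Gamma$ positive definite. We extend $m_0$ linearly outside $\mathcal T$, using its limiting slopes.

### 3.1 Rate of convergence

The next condition says that the two extreme observations remain extreme for all $|\beta|<n^{-\gamma}$.

**(A4)** For some $\gamma\in(0,1/2)$, with probability tending to one,
$$|V_i-V_*|\le n^\gamma|T_i-T_*|\quad\text{for all }i,$$
both when $*$ indexes the largest $T_i$ and when it indexes the smallest.

**Example 3.1.** Appendix A verifies (A4) in three cases:

- Gaussian covariates, for every $\theta_0$;
- the uniform law on any convex body, for almost every $\theta_0$;
- the uniform law on a polytope, when each of the two faces where $\theta_0^Tx$ is extreme is a vertex or has codimension at least three.

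**Theorem 1.** *If $B<\infty$ or (A4) holds, then $\hat\beta=O_P(n^{-1/2})$. In all cases there is a constant $C$ such that $P\{|\hat\beta|\le(\log n)^Cn^{-1/2}\}\to1$.*

### 3.2 Efficiency

**(A5)** $h$ is affine on every subinterval of $\mathcal T$ on which $m_0$ is affine with nonzero slope.

This holds for every design if $m_0$ is strictly convex. It holds for every link if $X$ is elliptically distributed.

**Theorem 2.** *Assume (A5), and either $B<\infty$ or (A4). Then, uniformly over $z$ in bounded sets,*
$$Q_B(z/\sqrt n)-Q_B(0)=z^T\Gamma z-2z^TZ_n+o_P(1),\tag{5}$$
*and every LSE is efficient.*

**Example 3.2.** Let $X\sim N(0,I_d)$, $m_0(t)=\max(t,0)$, and let $\epsilon\sim N(0,\sigma^2)$ be independent of $X$. The tuning-free LSE satisfies $\sqrt n\hat\beta\to N(0,2\sigma^2I_{d-1})$ in distribution. This is the information bound even when the link is known.

### 3.3 Polytope designs

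**Theorem 3.** *Let $X$ be uniform on a polytope, let $\epsilon\sim N(0,\sigma^2)$ be independent of $X$ with $\sigma>0$, and take $B=\infty$. Suppose one of the two faces where $\theta_0^Tx$ is extreme is not a vertex and has codimension one or two. Then no LSE is efficient.*

Under (A5) and Gaussian noise, Theorems 2 and 3 cover every polytope and every index. They also show that the exponent $1/2$ in (A4) cannot be increased, since a face of codimension two satisfies the inequality in (A4) for every $\gamma>1/2$.

**Example 3.3.** Let $X$ be uniform on $[-1,1]^d$, with a strictly convex link and Gaussian noise. If $\theta_0$ has $k$ nonzero coordinates, both extreme faces have codimension $k$. Hence the tuning-free LSE is efficient if and only if $k\ge\min(3,d)$. With any finite $B>L$, the LSE is efficient for every $k$.

## 4 Extension to feature selection

Leave-one-covariate-out methods measure the increase in loss when features are removed [14]. For a nonempty proper subset $A$ of the features, the in-sample version is
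$$\Lambda_A=\frac{\inf_{\theta:\theta_A=0}Q_B(\theta)-\inf_\theta Q_B(\theta)}{n^{-1}\inf_\theta Q_B(\theta)}.$$

**Theorem 4.** *Under the conditions of Theorem 2, if $\operatorname{Var}(\epsilon\mid X)=\sigma^2>0$ and $\theta_{0,A}=0$, then $\Lambda_A\to\chi^2_{|A|}$ in distribution.*

For $B=\infty$ this test needs no tuning parameter, no sample splitting and no regression of one feature on the others.

## 5 Conclusion

For log-concave designs, convexity alone gives a nearly parametric rate for the index. Under (A5), it gives efficiency whenever the extreme observations are stable. Large faces of the support can destroy efficiency, and a slope bound restores it. We have not determined the limit law when (A4) or (A5) fails, or whether a logarithmic factor is needed without (A4).

## Appendix A. Designs satisfying (A4)

In the appendices, $\ell=\log n$, the letters $c,C$ denote positive constants, and "w.h.p." means with probability tending to one. We write $x\lesssim y$ if $x\le\ell^Cy$ w.h.p. **All statements involving $\lesssim$, $O_P$ and $o_P$ are uniform in $\beta$** over the stated range.

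For Gaussian covariates, w.h.p. the two largest $T_i$ differ by at least $1/\ell$ and $\max|V_i|\le\ell$. The same holds at the lower end, which gives (A4).

Let $X$ be uniform on a convex body, and call $t_{\max}-T$ the depth. Suppose the cap of depth $x$ has diameter at most $Cx^\kappa$, with $\kappa\le1$, and probability $p(x)\le Cx^k$. Let $x_1<x_2<\cdots$ be the sample depths.

By Brunn–Minkowski, $p^{1/d}$ is concave, so $x_1/x_2\le\{p(x_1)/p(x_2)\}^{1/d}$. The ratio in braces is uniform on $(0,1)$. Hence w.h.p. $x_i-x_1\ge x_i/\ell$ for all $i\ge2$, and also $x_1\ge(n\ell)^{-1/k}$. Therefore
$$\max_{i\ne *}\frac{|V_i-V_*|}{|T_i-T_*|}\lesssim n^{(1-\kappa)/k}.$$

At a vertex of a polytope, take $\kappa=1$. At a face of codimension $k$, take $\kappa=0$. For a general convex body, Alexandrov's theorem says that for almost every $\theta_0$ the support function at $\theta_0+z$ is at most $t_{\max}+x_0^Tz+C|z|^2$, for some $x_0$ and all small $z$. A point of depth $x$ is then within $C\sqrt x$ of $x_0$. So $\kappa=1/2$ and $k=(d+1)/2$, and the exponent is $1/(d+1)\le1/3$.

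## Appendix B. Expansion of the score

### B.1 Standard bounds

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the unnormalized norm and inner product on $\mathbb R^n$, and let TV denote total variation. Put
$$f_0=(m_0(T_i))_i,\qquad N=\sqrt n+n|\beta|.$$
Let $F$ and $g$ be the distribution function and density of $T$, and set $\omega=\min(F,1-F)^{1/4}$.

**Log-concavity.** The density of $X$ satisfies $p(x)\le Ce^{-c|x|}$. For $|\beta|\le1$, the density of $U$ is log-concave and at most $C$. By Prékopa's theorem, $u\mapsto P(u<U<\tau)$ is log-concave for each $\tau\le\infty$. The density of $U$ composed with its quantile function is concave [4], which gives:

**(L)** The density of $U$ varies by at most a factor of two over a range where a tail probability runs from $x/2$ to $x\le1/2$. Also $g\ge c\min(F,1-F)$.

The function $h$ is continuous on $\mathcal T$ by dominated convergence. Let $\bar h$ be the continuous function that equals $h$ between the $n^{-2}$ and $1-n^{-2}$ quantiles of $T$ and is constant on either side. Then
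$$\int\omega\,|dh|+\sup\omega|h|<\infty,\qquad \mathrm{TV}(\bar h)+\sup|\bar h|\le C\ell^2.\tag{6}$$

To see this, consider a range where a tail probability lies in $[2^{-j-1},2^{-j}]$. There $P(|V|>y\mid T=t)\le C2^je^{-cy}$, so $E[|V|\mid T=t]\le Cj$. Each coordinate of $gh$ is the difference of the two functions $\int(\pm v_l)_+p(t,v)\,dv$. These are log-concave in $t$, hence unimodal, as is $g$. By (L), $h$ has variation at most $Cj$ on the range. Summing over $j$ proves (6).

**Sample bounds.** We use the following facts.

**(P1)** $\max_i(|X_i|+|Y_i|+|\epsilon_i|+|W_i|)\lesssim1$. W.h.p., $n^{-2}\le F(T_i)\le1-n^{-2}$ and $|T_i-T_j|\ge n^{-3}$ for all $i\ne j$.

**(P2)** By the Vapnik–Chervonenkis relative deviation inequality, uniformly over intersections $A$ of at most $2d$ halfspaces,
$$|\#\{X_i\in A\}-nP(A)|\lesssim\sqrt{nP(A)}+1.$$

**(P3)** Over any family of at most $n^C$ vectors $z$ determined by the covariates, $|\langle\epsilon,z\rangle|\lesssim\|z\|$. By Bernstein's inequality given the $T_i$, also $|\sum_{T_i\in J}W_i|\lesssim\#\{T_i\in J\}^{1/2}$ over all intervals $J$.

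Halfspaces cut out at most $n^C$ subsets of the sample, and linear functions induce at most $n^C$ orderings.

By (P1) and (P2), any $t$ lies between $T_i$ and $U_i$ for $\lesssim1+n|\beta|$ indices $i$. Hence
$$\|z(U)-z(T)\|^2\lesssim1+n|\beta|\quad\text{whenever }\mathrm{TV}(z)\lesssim1.\tag{7}$$

We need one bound without logarithms. For $x\ge1/n$, the maximal inequality for VC-type classes [6, Corollary 5.1] gives
$$E\sup_{A}\Big|\sum_{X_i\in A}\epsilon_i\Big|\le C\sqrt{nx\log(e/x)}+C\ell^2,$$
where $A$ ranges over slabs of probability at most $x$. Divide by $\sqrt n\,x^{1/4}$ and sum over dyadic $x\ge n^{-4/5}$. Uniformly over intervals $J$, this gives
$$\Big|\sum_{U_i\in J}\epsilon_i\Big|\le O_P(\sqrt n)\{P(U\in J)^{1/4}+n^{-1/5}\}.\tag{8}$$

Call a sequence a *valley* if it is first nonincreasing and then nondecreasing. Let $\Pi$ average over consecutive blocks of length of order $n^{2/3}$.

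**Lemma 2.** *Suppose $|\sum_{i\in J}\zeta_i|\lesssim|J|^{1/2}$ for all index intervals $J$. Then $|\langle\zeta,z\rangle|\lesssim\|z\|$ for every valley $z$ on an index interval. For every sequence $z$,*
$$|\langle\zeta,\Pi z\rangle|\lesssim n^{1/6}\|z\|,\qquad|\langle\zeta,z-\Pi z\rangle|+\|z-\Pi z\|\lesssim n^{1/3}\mathrm{TV}(z).$$

*Proof.* For a valley, each upper level set of $z_+$ or $z_-$ is a union of at most two intervals. So, with $z^*$ the decreasing rearrangement of $|z|$,
$$|\langle\zeta,z\rangle|\lesssim\int_0^\infty\#\{|z_i|>y\}^{1/2}dy\le\sum_jz_j^*j^{-1/2}\lesssim\|z\|.$$
Next, $\|\Pi\zeta\|\lesssim n^{1/6}$. The last claim follows from summation by parts in each block, and from bounding $|z-\Pi z|$ by the variation of $z$ in the block. ∎

### B.2 Proof of Lemma 1

Adding constants to $\hat m$ shows that $\sum r_i=0$. Let $R(t)=\sum_{U_i>t}r_i$. Perturbing $\hat m'$ in the direction of a step function $\delta$ changes the loss at rate $-2\int\delta R$.

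Let $t\in I_j$. If $b_j<B_\beta$, we may increase the slope on $(t,\tau_j)$. If $b_j>-B_\beta$, we may decrease it on $(\tau_{j-1},t)$. These perturbations give, respectively,
$$\int_t^{\tau_j}R\le0,\qquad\int_{\tau_{j-1}}^tR\ge0.$$

At an interior knot $\tau_j=U_{i_j}$ we therefore have $R(\tau_j-)\le0\le R(\tau_j)$. So $R(\tau_j)+\alpha_jr_{i_j}=0$ for some $\alpha_j\in[0,1]$. Give observation $i_j$ weight $\alpha_j$ in the piece on its right and $1-\alpha_j$ in the piece on its left.

Then $\langle r,1\rangle_j=0$ and $\langle r,(U-t)_+\rangle_j=\int_t^{\tau_j}R$ for $t\in I_j$. Parts 1 and 2 follow, because on finitely many points a convex function is an affine function plus a nonnegative combination of hinges.

For part 3, write $\hat m(u)=c+b_1u+\sum_j(b_{j+1}-b_j)(u-U_{i_j})_+$. At a nearby $\beta'$, let each knot move with its observation, and multiply all slopes by $\{(1+|\beta|^2)/(1+|\beta'|^2)\}^{1/2}$. This fit is feasible, and its loss is smooth in $\beta'$. Differentiate, using
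$$\sum_{U_i>\tau_j}r_i(V_i-V_{i_j})=\sum_{l>j}\langle r,V\rangle_l,\qquad\langle r,\hat m(U)\rangle=\sum_jb_j\langle r,U\rangle_j.$$
The gradient is $-2S(\beta)$. ∎

Parts 1 and 2 hold, with the same proof, when the first and last observations carry weights in $(0,1]$.

### B.3 A preliminary rate

**Lemma 3.** *There is $\delta_n=\ell^Cn^{-1/3}$ such that, w.h.p., every $\theta$ with $Q_B(\theta)\le\|\epsilon\|^2+2$ has $|\beta|\le\delta_n$. For $|\beta|\le\delta_n$, we have $\|\hat m(U)-f_0\|\lesssim n^{1/6}$, and $\hat m-m_0=o_P(1)$ uniformly on compact subsets of $\mathcal T$.*

*Proof.* Let $f_i=m(\theta^TX_i)$ with $m$ convex, and order the observations by $\theta^TX_i$. Let $\bar f$ be $f$ clipped to the range of $f_0$. Both $\bar f$ and $f-\bar f$ are valleys, and $\mathrm{TV}(\bar f)\lesssim1$. Write
$$f-f_0=(f-\bar f)+(I-\Pi)\bar f+\Pi(\bar f-f_0)-(I-\Pi)f_0.$$
Apply Lemma 2 to the first three terms. The last is one of at most $n^C$ vectors, and its norm is at most $\|f-f_0\|+\|(I-\Pi)\bar f\|$. By (P3),
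$$|\langle\epsilon,f-f_0\rangle|\lesssim n^{1/6}\|f-f_0\|+n^{1/3}.\tag{9}$$
Thus $\|Y-f\|^2\le\|\epsilon\|^2+2$ implies $\|f-f_0\|^2\lesssim n^{1/3}$.

Let $\varphi$ be the sine of the angle between $\theta$ and $\theta_0$, and suppose $\varphi\ge n^{-1/3}$. Fix a ball on which $p\ge c$, and on which $m_0'$ has one sign and $|m_0'|\ge c$. Take a unit vector $a\perp\theta$ with $\theta_0^Ta=\varphi$. Inside the ball, place a cube of side $c_1$ with $\theta$ and $a$ among its axes, together with its translate by $2c_1a$.

Slice both cubes perpendicular to $\theta$ at spacing $n^{-1/2}$. By (P2), each full slice holds at least $c\sqrt n$ points. Between corresponding slices, $f_0$ differs by at least $3c_2\varphi$. On all but $\lesssim1/\varphi$ of the corresponding pairs, $\bar f$ oscillates by at most $c_2\varphi$. Hence $\|\bar f-f_0\|^2\ge cn\varphi^2$, and so $\varphi\lesssim n^{-1/3}$.

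For $|\beta|\le\delta_n$, compare $\hat m(U)$ with the feasible fit $m_0(U)$ and apply (9) to both. This gives the norm bound. Every fixed subinterval of $\mathcal T$ then contains a point where $|\hat m-m_0|\lesssim n^{-1/3}$. Convexity gives locally uniform convergence. ∎

For the rest of Appendix B, $|\beta|\le\delta_n$ and the $U_i$ are distinct. Fix $B_*\in(L,B)$. Call a piece *steep* if $|b_j|\ge B_*$, and *moderate* otherwise. Split $S=S^{\rm st}+S^{\rm mod}$ accordingly.

Let $\tilde m$ equal $\hat m$ on the moderate pieces and continue with slopes $\pm B_*$ outside them. Let $s$ equal $b_j$ inside each moderate piece and zero off these pieces, with $s(U_i)=\sum_{j\text{ moderate}}b_jw_{ij}$ at knots. Then $\mathrm{TV}(s)\le4B_*$. Let $\mu$ be the measure $dm_0'$, and let $D$ be its support within $\mathcal T$.

Lemma 3 and convexity have three consequences:

- Each compact subset of $\mathcal T$ is w.h.p. covered by moderate pieces.
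- Each $t\in D$ is within $o_P(1)$ of a knot.
- The bounded function
$$\eta(t)=\sup_{\beta,\ |u-t|\le n^{-1/4}}\big\{|\tilde m'(u)-m_0'(t)|+|s(u)-m_0'(t)|+|m_0'(u)-m_0'(t)|\big\}$$
satisfies
$$\frac1n\sum_i\eta(T_i)^2+\int\eta^2\,dF=o_P(1).\tag{10}$$

For (10), fix $x>0$. W.h.p. $\eta\le Cx$ on any fixed compact subset of $\mathcal T$ that avoids the finitely many jumps of $m_0'$ exceeding $x$.

### B.4 Steep pieces

**Lemma 4.**

1. *$\|\hat m(U)-\tilde m(U)\|\lesssim1$.*
2. *If $B<\infty$, then $|S^{\rm st}|\lesssim n^{1/3}$.*
3. *If $B=\infty$, (A4) holds and $|\beta|\lesssim n^{-1/2}$, then w.h.p. all slopes are at most $n^4$ in absolute value, and $|S^{\rm st}|\lesssim n^\gamma$.*

*Proof.* We treat the right end; the left is symmetric. For $\lambda\ge B_*$, pool the pieces with $b_j\ge\lambda$, if there are any. Let $\tau$ be their left endpoint, $n_\lambda=\#\{U_i\ge\tau\}$, and $w$ the pooled weights. Write $\langle\cdot,\cdot\rangle_\lambda$ and $\|\cdot\|_\lambda$ for the weighted inner product and norm. Define the spread $[z]$ by
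$$[z]^2=\min_c\|z-c\|_\lambda^2=\frac{\sum_{i,l}w_iw_l|z_i-z_l|^2}{2\sum_iw_i}.$$
Then $[\hat m]\ge\lambda[U]$ and $[f_0]\le L[U]+L|\beta|[V]$.

Lemma 1 gives $\langle r,1\rangle_\lambda=0$ and $\langle r,\hat m\rangle_\lambda\ge0$. With the valley bound of Lemma 2, this yields $[\hat m]\le\ell^C+[f_0]$. The one fractionally weighted point is covered by (P1). Since $L<B_*$,
$$[\hat m]\lesssim1+|\beta|\sqrt{n_\lambda}.$$
If $n_\lambda\ge n^{2/3}$, the bounded density of $U$ and (P2) give $[U]\ge cn_\lambda^{3/2}/n$. It follows that $n_\lambda\lesssim n^{2/3}$ in all cases. Consequently
$$[\hat m]+[f_0]+\lambda[U]\lesssim1,\qquad|\langle r,V'\rangle_\lambda|\lesssim[V]+[U].\tag{11}$$
For the second bound, center $V'$ and write $r=\epsilon+f_0-\hat m$. Then apply (P3) to an orthonormal basis of the affine functions on the points with $U_i>\tau$.

*Part 1.* Take $\lambda=B_*$ and $\phi=\hat m-\hat m(\tau)$. Beyond $\tau$ we have $0\le\hat m-\tilde m\le\phi$.

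Suppose $n_\lambda\le\ell^{C_1}$, for a large constant $C_1$. The weighted mean of $\hat m$ equals that of $Y$, so (11) gives $\hat m(U_i)\lesssim1$ beyond $\tau$. A supporting line at a fixed point of $\mathcal T$ gives $-\hat m(\tau)\lesssim1$. Hence $\|\phi\|_\lambda\lesssim1$.

Otherwise, choose $\rho$ with $P(U>\tau+2\rho)=P(U>\tau)/2$. By (L) and (P2), each of $(\tau,\tau+\rho]$ and $(\tau+2\rho,\infty)$ holds at least $n_\lambda/8$ points. Convexity gives $\phi(\tau+2\rho)\ge2\phi(\tau+\rho)$, so $\phi(\tau+\rho)\le C[\hat m]/\sqrt{n_\lambda}$. The weighted mean of $\phi$ exceeds $\phi(\tau+\rho)$ by at most $C[\hat m]/\sqrt{n_\lambda}$. Again $\|\phi\|_\lambda\lesssim1$.

*Part 2.* The right end contributes
$$B_*\langle r,V'\rangle_{B_*}+\int_{B_*}^\infty\langle r,V'\rangle_\lambda\,d\lambda\tag{12}$$
to $S^{\rm st}$. The integrand vanishes for $\lambda>B$. Now use (11) and $[V]\lesssim n^{1/3}$.

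*Part 3.* By (A4), $U_*-U_i=(T_*-T_i)(1+O(n^{-c}))$ for all $i$. The last slope is therefore at most $4n^3\|Y\|\le n^4$. This bound also holds when some $U_i$ are tied.

We claim that $\|U_*-U\|_\lambda\lesssim[U]$. If $n_\lambda\le\ell^{C_1}$, this follows from the pair formula for $[U]$, since $w_*=1$.

Otherwise, let $j=\lfloor n_\lambda/4\rfloor$, and let $T_{(j)}$ be the $j$th largest value. Log-concavity of $1-F$, (P1) and (P2) give
$$T_*-T_{(j)}\le C\ell\,(T_{(j)}-T_{(3j)}).$$
The same holds for the ordered $U_i$, because their distances to the maximum change by factors $1+O(n^{-c})$. Both $U_{(j)}-U_{(3j)}$ and the distance from $U_{(j)}$ to the weighted mean are at most $C[U]/\sqrt{n_\lambda}$. This proves the claim.

Now (A4) and (11) give $[V]\le\|V-V_*\|_\lambda\lesssim n^\gamma/\lambda$. Integrating (12) up to $n^4$ finishes the proof. ∎

### B.5 Partial sums of residuals

**Lemma 5.** *Let $I=[\tau,\tau']$ have data points as endpoints. Let the weights $w$ equal one inside $I$, lie in $[0,1]$ at its endpoints, and vanish elsewhere. Suppose that:*

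- *$r=e(U)+\xi$ on $I$, with $e$ convex and $\|\xi-\epsilon\|\lesssim\sqrt n|\beta|$;*
- *$\langle r,\phi(U)\rangle_w\le0$ for all convex $\phi$;*
- *for some $A\in[N/\ell,N\ell]$ and all intervals $J\subset I$,*
$$\Big|\sum_{U_i\in J}w_i\xi_i\Big|\le A\{P(U\in J)^{1/4}+n^{-1/5}\}.\tag{13}$$

*Put $\pi(t)=\min\{P(\tau<U<t),P(t<U<\tau')\}$. Then w.h.p., simultaneously for all such configurations and all $t\in I$,*
$$\Big|\sum_{U_i>t}w_ir_i\Big|\le CA\{\pi(t)^{1/4}+n^{-1/25}\}.$$

*Proof.* Taking $\phi=e$ and using Lemma 2 gives $\|e\|_w\lesssim N/\sqrt n$. So any $Cn^{9/10}$ points contribute at most $An^{-1/25}$ to $\sum_iw_i|e(U_i)|$. This covers the points with $\pi(U_i)<n^{-1/10}$. It covers all points if $p_I:=P(U\in I)<100n^{-1/10}$, so assume otherwise.

We show that
$$|e(u)|\le\frac{CA}{n\,\pi(u)^{3/4}}\quad\text{whenever }\pi(u)\ge n^{-1/10}.\tag{14}$$
By (P2) and a dyadic sum, (14) bounds the contribution of the points with $n^{-1/10}\le\pi(U_i)\le x$ by $CAx^{1/4}$. Since $\langle r,1\rangle_w=0$, we may sum $r$ over the less probable side of $t$. The lemma then follows from (13).

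*Upper bound in (14).* Suppose $e(u)>0$. By convexity, $e\ge e(u)$ on one side of $u$, say on $[u,\tau']$. Let $G(x)=P(x<U<\tau')$, and choose $\rho$ with $G(u+\rho)=G(u)/2$. Then $\rho\ge cG(u)$, and log-concavity gives $G(u+j\rho)\le2^{-j}G(u)$ for integers $j\ge1$. Taking $\phi=(\cdot-u)_+$,
$$e(u)\,\rho\,\frac{nG(u)}4\le\langle e,\phi\rangle_w\le-\langle\xi,\phi\rangle_w\le A\int_u^{\tau'}(G^{1/4}+n^{-1/5})\le CA\rho\,G(u)^{1/4}.$$
The last step uses $\tau'-u\lesssim1$ and $\rho G(u)^{1/4}\ge cn^{-1/8}$.

*Lower bound in (14).* The upper bound and $\langle e,1\rangle_w=-\langle\xi,1\rangle_w$ give $\sum_iw_i|e(U_i)|\le CAp_I^{1/4}$. So there are data points $u_1<u_2$ with
$$G(u_1)/p_I\in[0.8,0.9],\qquad G(u_2)/p_I\in[0.6,0.7],\qquad|e(u_1)|+|e(u_2)|\le\frac{CA}{np_I^{3/4}}.$$
If $G(u)\le p_I/2$, concavity of $\log G$ gives $(u-u_2)/(u_2-u_1)\le C\log(p_I/G(u))$. Extrapolating the chord through $u_1$ and $u_2$,
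$$e(u)\ge-\frac{CA}{np_I^{3/4}}\log\frac{p_I}{G(u)}\ge-\frac{CA}{nG(u)^{3/4}}.$$
The other half of $I$ is symmetric. ∎

### B.6 Moderate pieces

**Lemma 6.** *We have $S^{\rm mod}(\beta)=\sqrt nZ_n-n\Gamma\beta+\Psi(\beta)+o_P(N)$, where*
$$\beta^T\Psi(\beta)\le|\beta|\{O_P(\sqrt n)+o_P(N)\}.$$
*Under (A5), $\Psi(\beta)=o_P(N)$.*

*Proof.* Let $w$ be the pooled weights of the moderate pieces, and set
$$R(t)=\sum_{U_i>t}w_ir_i,\qquad\Psi=\int Rs\,d\bar h.$$

*Step 1: the leading terms.* By Lemma 1, $S^{\rm mod}=\sum_is(U_i)r_iV_i$ and $\Psi=\sum_is(U_i)r_i\bar h(U_i)$. By (P1),
$$V_i=W_i+\bar h(U_i)+\{\bar h(T_i)-\bar h(U_i)\}.$$

Let $z_1,z_2$ have supremum and variation $\lesssim1$, and let $y_i$ be $1$ or a coordinate of $W_i$. Writing $z_1,z_2$ as mixtures of half-line indicators, (P3) gives
$$\Big|\sum_i\epsilon_iy_iz_1(U_i)\{z_2(U_i)-z_2(T_i)\}\Big|\lesssim(1+n|\beta|)^{1/2}.\tag{15}$$
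By (15), (7) and Lemma 3, the difference $\bar h(T_i)-\bar h(U_i)$ contributes $\lesssim n^{1/6}(1+n|\beta|)^{1/2}\le n^{-1/12}N$.

Where $s(U_i)\ne0$, we have
$$r_i=\epsilon_i+(m_0-\tilde m)(T_i)-\{\tilde m(U_i)-\tilde m(T_i)\}.$$
We sum each of these three terms against $s(U_i)W_i$.

- In the first, (15) replaces $s(U_i)$ by $s(T_i)$. The functions $\epsilon Wz(T)$ with $\sup|z|+\mathrm{TV}(z)\le C$ form a Donsker class, by the uniform entropy bound for monotone functions [18]. Asymptotic equicontinuity and (10) give $\sqrt nZ_n+o_P(\sqrt n)$.
- In the second, $\|(m_0-\tilde m)(T)\|\lesssim n^{1/6}$ by Lemmas 3 and 4. So (7) replaces $s(U_i)$ by $s(T_i)$ at cost $o_P(N)$. Lemma 2, applied to $W$ in the order of $T$, bounds the remaining sum by $\lesssim n^{1/3}$.
- In the third, $\tilde m(U_i)-\tilde m(T_i)$ is $\beta^TV_i$ times an average slope. By (10), Cauchy–Schwarz and $E[m_0'(T)^2WV^T]=\Gamma$, the contribution is $-n\Gamma\beta+o_P(n|\beta|)$.

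This proves the expansion.

*Step 2: bounds on $R$.* Apply Lemma 5 on each moderate piece, with $e=m_0-\hat m$ and $\xi=Y-m_0(U)$. Here $\|\xi-\epsilon\|=O_P(\sqrt n|\beta|)$. By (8), Cauchy–Schwarz, (P1) and (P2), condition (13) holds with $A=O_P(N)$.

The distribution functions of $U$ and $T$ differ by $\lesssim n^{-1/3}$, and each point of $D$ is within $o_P(1)$ of a knot. Therefore
$$|R(t)|\le O_P(N)\{\omega(t)+n^{-1/25}\}\ \text{ uniformly in }t,\qquad R(t)=o_P(N)\ \text{ for each }t\in D.\tag{16}$$
Both statements also hold for $R(t-)$. By (6), the term $n^{-1/25}$ is negligible in the integrals below, and $\omega$ is an envelope for dominated convergence.

*Step 3: the bound under (A5).* By (16), the integral defining $\Psi$, restricted to $D$, is $o_P(N)$. By domination, it is enough to show the same for each component of $\mathcal T\setminus D$.

If $m_0'=0$ on the component, then $s=o_P(1)$ pointwise there, which suffices. Otherwise $h$ is affine on it. The contribution is then a constant multiple of $H(y)-H(x)$, where $H(t)=\int_{-\infty}^tRs$. Each of $x,y$ is either a point of $D$ or one of the two quantiles defining $\bar h$.

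By Lemma 1, $H$ vanishes at every knot and outside the data range. Since $|H'|=O_P(N)$, we get $H=o_P(N)$ at points of $D$. At the two quantiles, integrate (16) over the adjacent tail of the data range, whose length is $\lesssim1$. This again gives $o_P(N)$.

*Step 4: the one-sided bound.* Let $q=m_0'\,\beta^T\bar h$. Summation by parts gives
$$\langle r,q(U)\rangle_w=\beta^T\!\int Rm_0'\,d\bar h+\beta^T\!\int R(t-)\bar h\,d\mu=\beta^T\Psi+o_P(N|\beta|).$$
Here we used (16) on $D$, and $s-m_0'=o_P(1)$ pointwise on $\mathcal T\setminus D$.

By Lemma 1, on the moderate pieces $\hat m$ is the $w$-weighted projection of $Y$ onto all convex functions of $U$. Let $r^0$ be the residual of the same projection applied to $Y+q(U)$. Projections are nonexpansive, so
$$\langle r,q(U)\rangle_w\le\langle r^0,q(U)\rangle_w.$$

The noise of the new response is
$$\xi^0=Y+q(U)-m_0(U)=\epsilon-m_0'(T)\beta^TW+\zeta,$$
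where $\|\zeta\|=o_P(\sqrt n|\beta|)$ by (10) and (7). Moreover $|\sum_{U_i\in J}m_0'(T_i)W_i|\lesssim n^{2/3}$ for all intervals $J$. Indeed, replacing $U_i\in J$ by $T_i\in J$ changes $\lesssim n^{2/3}$ terms, and Lemma 2 then applies.

Hence $\xi^0$ satisfies (13) with $A=O_P(\sqrt n)+o_P(N)$. Apply Lemma 5 on the pieces of the new fit, and sum by parts. By (6),
$$|\langle r^0,q(U)\rangle_w|\le CA\int(\omega+n^{-1/25})\,|dq|\le CA|\beta|.\qquad∎$$

## Appendix C. Proofs of Theorems

### C.1 Proof of Theorem 1

We prove the bounds simultaneously for all $\beta$ with $Q_B(\beta)\le Q_B(0)+2$. Since $Q_B(0)\le\|\epsilon\|^2$, Lemma 3 gives $|\beta|\le\delta_n$.

Let $B<\infty$. The map $x\mapsto Q_B(x\beta)$ is Lipschitz on $[0,1]$, and ties occur at only finitely many $x$. By Lemma 1,
$$Q_B(\beta)-Q_B(0)=-2\int_0^1\beta^TS(x\beta)\,dx.\tag{17}$$
Lemmas 4 and 6 then give, for all $|\beta|\le\delta_n$,
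$$Q_B(\beta)-Q_B(0)\ge n\beta^T\Gamma\beta-O_P(\sqrt n|\beta|)-o_P(n|\beta|^2).\tag{18}$$
The rate $O_P(n^{-1/2})$ follows.

Let $B=\infty$, and fix a finite $B'>B_*$. The difference $\hat m-\tilde m$ is affine on each piece, so it is orthogonal to $r$. By Lemma 4,
$$Q_{B'}(\beta)\le Q_\infty(\beta)+\|\hat m(U)-\tilde m(U)\|^2\le Q_\infty(\beta)+\ell^C.$$
The resulting inequality extends to tied values of $\beta$, because $Q_{B'}$ is continuous and $Q_\infty$ is upper semicontinuous. Since $Q_\infty(0)\le Q_{B'}(0)$, inequality (18) for $B'$ gives $|\beta|\lesssim n^{-1/2}$.

If (A4) also holds, Lemma 4 bounds the slopes on this smaller ball, so $Q_\infty$ is Lipschitz there. It also gives $S^{\rm st}=o_P(\sqrt n)$. Thus (17) and (18) hold for $B=\infty$ on that ball, and $\beta=O_P(n^{-1/2})$. ∎

### C.2 Proof of Theorem 2

For $|\beta|=O(n^{-1/2})$, Lemmas 4 and 6 give $S(\beta)=\sqrt nZ_n-n\Gamma\beta+o_P(\sqrt n)$. Substituting into (17) proves (5). By Theorem 1, $\sqrt n\hat\beta$ is tight. Since $\Gamma$ is positive definite, (3) follows. ∎

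### C.3 Proof of Theorem 3

Write $Q=Q_\infty$ and suppose that some LSE is efficient. By upper semicontinuity, we may move it by at most $1/n$ so that it has no ties and $Q(\hat\beta)\le\inf Q+2$. By contiguity, (3) also holds under every contiguous sequence of laws, with $\epsilon_i$ read as $Y_i-m_0(T_i)$. We show that a single added observation contradicts this.

*Step 1: geometry.* Let $K$ be the polytope. By symmetry, assume that the face $\Phi$ where $t=t_{\max}$ is not a vertex and has codimension $k\le2$. Choose a unit vector $a$ such that $a^Tv$ has a unique maximizer $x_+$ and a unique minimizer $x_-$ on $\Phi$. Write $x_\pm=(t_{\max},v_\pm)$. For a large constant $M$, define
$$\mathcal B_\pm=\{\beta:|\sqrt n\beta\mp Ma|\le1\},\qquad\varrho_\pm(t,v)=t_{\max}-t\pm\frac M{\sqrt n}a^T(v_\pm-v).$$

Call $\max_KU-u$ the *depth* of a value $u$. For large $M$ and $n$, and $\beta\in\mathcal B_\pm$,
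$$\tfrac12\varrho_\pm(x)\le U(x_\pm)-U(x)\le2\varrho_\pm(x)\qquad(x\in K).\tag{19}$$
These affine inequalities hold at the vertices, hence on $K$. In particular $x_\pm$ maximizes $U$.

Let $P_\pm(y)=P(\varrho_\pm(X)\le y)$. Dilation about $x_\pm$ gives
$$P_\pm(\lambda y)\le\lambda^dP_\pm(y)\qquad(\lambda\ge1).\tag{20}$$
Define $y_*$ by $16y_*=Ma^T(v_+-v_-)/\sqrt n$, so that $\varrho_++\varrho_-\ge16y_*$ on $K$. The set $\{t_{\max}-T\le M/\sqrt n\}$ has probability at least $c(M/\sqrt n)^k\ge cM/n$, and $\varrho_\pm\le Cy_*$ on it. So (20) gives $P_\pm(y_*)\ge cM/n$, with $c$ independent of $M$.

Choose $y_n$ with $P_+(y_n)=4^{-d-1}/n$. Fix $M$ so large that $y_n\le y_*$ and the event
$$\Omega_n=\big\{\min_i\varrho_+(X_i)>4y_n,\quad\#\{\varrho_-(X_i)\le y_*\}\ge8\big\}$$
has probability at least $1/2$ for large $n$. Put
$$E_n=\Omega_n\cap\{|\Gamma^{-1}Z_n+Ma|\le1/2\}.$$
Given the covariates, $Z_n$ is centered Gaussian with covariance converging to $\sigma^2\Gamma$. Hence $\liminf P(E_n)>0$.

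*Step 2: a nearly optimal point in $\mathcal B_+$.* Fix a compact interval $J\subset\mathcal T$ on which $m_0'\ne0$. Set
$$\Delta_i=n^{-1/2}m_0'(T_i)1_J(T_i)\,z^TW_i,\qquad\text{where }\ E[m_0'(T)^21_J(T)WW^T]z=2M\Gamma a.$$
The sample with responses $Y+\Delta$ has a contiguous law. Its statistic $\Gamma^{-1}Z_n$ is shifted by $2Ma+o_P(1)$. So its estimator $\hat\beta'$ lies in $\mathcal B_+$ w.h.p. on $E_n$.

Let $\hat f$ and $\hat f'$ be the fitted vectors of the two samples. W.h.p. $\hat m$ is $B_*$-Lipschitz near $J$. Thus $\langle\Delta,\hat m(U)-\hat m(T)\rangle=O_P(\sqrt n|\hat\beta|)=O_P(1)$, while Lemma 2 gives $|\langle\Delta,(\hat m-m_0)(T)\rangle|\lesssim n^{-1/6}$. So $\langle\Delta,\hat f-f_0\rangle=O_P(1)$, and by contiguity the same holds for $\hat f'$.

Expanding $\|Y+\Delta-\hat f'\|^2\le\|Y+\Delta-\hat f\|^2+2$ now gives
$$Q(\hat\beta')\le\|Y-\hat f'\|^2\le\inf Q+O_P(1).\tag{21}$$

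*Step 3: the height of a fit near the boundary.* Fix $u_c\in\mathcal T$. By Lemma 3, there is $C_0\ge1$ such that w.h.p. every fit with $|\beta|\le\delta_n$ has $\hat m\ge-C_0$ on the data range and $|\hat m(u_c)|+|\hat m'(u_c)|\le C_0$.

Suppose $u>u_c$ lies in a piece with left knot $\tau<u$, and $\hat m(u)>C_0$. Then $\hat m+C_0\ge\hat m(u)/2$ to the right of $(\tau+u)/2$. The weighted residuals of the pieces to the right of $\tau$ sum to zero. Therefore
$$\hat m(u)\le\frac{2\sum_{U_i\ge\tau}(|Y_i|+C_0)}{\#\{U_i\ge(\tau+u)/2\}}.\tag{22}$$
If $\beta\in\mathcal B_\pm$ and $\tau$ has depth $4y$, then (19) shows that the sum involves only points with $\varrho_\pm\le8y$. The count includes all points with $\varrho_\pm\le y$.

For the original sample, define
$$\Theta=\max_\pm\ \sup_{y\ge\min_i\varrho_\pm(X_i)}\frac{\sum_{\varrho_\pm(X_i)\le16y}(|Y_i|+C_0)}{\#\{\varrho_\pm(X_i)\le y\}}.$$
Then $C_0\le\Theta=O_P(1)$. Indeed, $|Y_i|\le C+|\epsilon_i|$, so the reverse martingale maximal inequality bounds the numerator by $O_P(1)\,nP_\pm(16y)$ uniformly in $y$. The linear bounds for the uniform empirical distribution [17, Chapter 10] bound $nP_\pm(y)$ by $O_P(1)$ times the denominator. Now use (20).

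*Step 4: adding one observation.* Fix a large constant $G$. Independently draw $X_0$ uniformly from $\{x\in K:\varrho_+(x)\le y_n\}$ and $Y_0$ uniformly from $[G,G+1]$. Insert this pair at a uniformly random position in the sample.

The density of $(X_0,Y_0)$ relative to the law $P$ of one observation is $O(n)$. So the likelihood ratio of the enlarged sample relative to $P^{n+1}$ has bounded second moment, and its law is contiguous. Let $Q''$ and $\hat\beta''$ be its profile loss and estimator. The statistic $Z_n$ changes by $o_P(1)$, so $\hat\beta''\in\mathcal B_-$ w.h.p. on $E_n$.

Work on $E_n\cap\{10\Theta\le G\}$. We first bound $Q''(\hat\beta'')$ from below. Since $\varrho_-(X_0)\ge15y_*$, the value $U(X_0)$ has depth at least $4y_*$ at $\hat\beta''$. The count in (22) therefore includes at least eight original points. The fitted value at $X_0$ is thus at most $2\Theta+(G+1+C_0)/4\le G/2$. Hence
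$$Q''(\hat\beta'')\ge\inf Q+G^2/4.\tag{23}$$

Next we bound $\inf Q''$ from above. Take the fit $\hat m$ of the original sample at $\hat\beta'\in\mathcal B_+$, and let $y_1=\min_{1\le i\le n}\varrho_+(X_i)=o_P(1)$. By (22), $\hat m\le2\Theta$ at depth $4y_1$. By convexity, the same holds at depth $8y_1$.

Replace $\hat m$, to the right of depth $8y_1$, by its tangent at that depth. The tangent has slope between $-C_0$ and $3\Theta/(4y_1)$. So it is at most $8\Theta$ in absolute value up to depth zero. The affected observations have $\varrho_+\le16y_1$. There are at most $\Theta$ of them, each with $|Y_i|\le\Theta$, so the loss increases by at most $81\Theta^3$.

On $\Omega_n$, (19) places $X_0$ strictly to the right of every original observation at $\hat\beta'$. Since $Y_0\ge8\Theta$, adding one hinge fits $Y_0$ exactly and changes no other fitted value. By (21),
$$\inf Q''\le\inf Q+O_P(1),\tag{24}$$
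where the $O_P(1)$ term does not depend on $G$.

For sufficiently large $G$, (23) and (24) contradict $Q''(\hat\beta'')\le\inf Q''+2$ on an event whose probability stays bounded away from zero. ∎

### C.4 Proof of Theorem 4

Choose the coordinates of $V$ to include the features in $A$. The constraint $\theta_A=0$ then restricts $\beta$ to a linear subspace of codimension $|A|$.

By Section C.1, near-minimizers of both the restricted and the unrestricted problem are $O_P(n^{-1/2})$. By (5), the numerator of $\Lambda_A$ is, up to $o_P(1)$, the squared $\Gamma$-distance from $\Gamma^{-1}Z_n$ to that subspace. Since $Z_n\to N(0,\sigma^2\Gamma)$ in distribution, this converges to $\sigma^2\chi^2_{|A|}$. By (9), the denominator converges to $\sigma^2$ in probability. ∎
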